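\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ip}[2]{\langle #1 \,|\, #2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
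\newtheorem{remark}{Remark}

\title{The scope of generalized forward-backward splitting:
A converse theorem and the price of acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many splitting algorithms are generalized forward-backward splitting (G-FBS) iterations in a degenerate metric, and their iterates therefore depend stably on the starting point. We prove a converse. Consider a stationary scheme with scalar coefficients and any number of stored vectors, resolvent calls and cocoercive forward calls. Assume that its memory is minimal, its calls influence one another, and no call is repeated. Then either it is a relaxed G-FBS iteration, or its sensitivity to the starting point grows exponentially on one fixed finite-dimensional convex problem. ADMM with a dual step larger than one is of the second kind. We then determine how much speed can be bought by giving up stability. Among first-order algorithms with $N$ calls whose output is $L$-Lipschitz in the starting point, the best dimension-independent error for smooth convex minimization is of order $1/(N\min\{N,1+\log L\})$. The lower bound covers all coordinate-free deterministic algorithms, and all randomized algorithms that stay in a ball of dimension-independent radius. In these classes, the $\cO(1/N)$ rate of G-FBS is optimal for bounded $L$, and the rate $\cO(1/N^2)$ forces $L$ to be exponential in $N$.
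\end{abstract}

\section{Introduction}

\subsection{Forward-backward splitting and stability}
Consider the inclusion $0\in(\cA+\cB)x$ in a real Hilbert space, with $\cA$ maximally monotone and $\cB$ cocoercive. Xue \cite{xue} studied the G-FBS operator and its relaxed iteration
\be\label{gfbs}
\cT=(\cA+\cQ)^{-1}(\cQ-\cB),\qquad x^{k+1}=x^k+\cM(\cT x^k-x^k),
\ee
where the metric $\cQ$ may be degenerate. That work establishes nonexpansiveness in the metric and, for convex minimization, an $\cO(1/k)$ rate for the objective. It then fits a long list of algorithms into \eqref{gfbs}, usually with $\cA$ the sum of a diagonal monotone operator and a skew linear one. It ends by observing that some algorithms are left out, and by suggesting that $\cQ$ and $\cM$ be allowed to vary or to be nonlinear.

This raises two questions. Which algorithms can be written in the form \eqref{gfbs}? And how much could a variable or nonlinear extension gain, if it is to keep the Lipschitz dependence on the starting point that \eqref{gfbs} provides? We call the latter property {\it stability}. It refers to no metric, and it is what one needs in order to bound derivatives of the iterates.

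Representations like \eqref{gfbs} have mostly been found one algorithm at a time \cite{hy,bredies,xue}. Classification began with Ryu \cite{ryu}, who treated two operators and one stored vector. Morin, Banert and Giselsson \cite{morin} parametrized the frugal schemes, which call each operator once per iteration, and gave sufficient conditions for convergence. Closest to our first question, {\AA}kerman, Chenchene, Giselsson and Naldi \cite{akerman} characterized the frugal schemes with minimal lifting that are assumed to be averaged in a quadratic norm. One-step contraction factors in a given norm are computed exactly in \cite{ospep}. Here no norm is given: its existence is the conclusion.

The matrix inequality that we use is classical. It is known as algebraic stability in numerical integration \cite{bb}, and it underlies the analysis of algorithms in \cite{lrp}. Dahlquist \cite{dahlquist} derived it from linear stability for one-leg methods, which make one call per step. For several calls it has been derived from contractivity in an inner-product norm \cite{hs,butcher}. In robust control, such inequalities are necessary against time-varying perturbations with memory \cite{mt,shamma}. We obtain necessity from fixed convex functions in a fixed finite dimension.

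As for the second question, Attia and Koren \cite{ak1} proved that Nesterov's method is exponentially sensitive to its starting point. Their result concerns that particular method. The general trade-offs in \cite{cjy,dgn} concern changes in the data or oracle errors, and are polynomial. Regularized accelerated methods control perturbations of a prescribed size at a logarithmic extra cost \cite{ak2,zhang}. We know of no earlier bound that relates the accuracy of a general algorithm to its Lipschitz constant. Table \ref{tab} places our result.

\begin{table}[h!]
\centering
\caption{Smooth convex minimization with $N$ gradient calls}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
algorithm & worst-case error & Lipschitz constant\\ \hline
G-FBS \cite{xue} & $\cO(1/N)$ & $1$\\ \hline
Nesterov's method \cite{nesterov,ak1} & $\cO(1/N^2)$ & $e^{\Theta(N)}$\\ \hline
optimum in Theorem \ref{t_price} & $\Theta\big(1/(N\min\{N,1+\log L\})\big)$ & at most $L$\\ \hline
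\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item Every stationary scheme satisfying Assumption \ref{a_1} either has a G-FBS representation or is exponentially unstable on a single convex problem (Theorem \ref{t_converse}). One linear matrix inequality decides which, and a scaled version of it gives the exact worst-case growth rate (Corollary \ref{c_rate}).

\item We find the optimal trade-off between accuracy and Lipschitz constant, up to absolute constants (Theorem \ref{t_price}). The lower bound holds in high dimension, for algorithms that are coordinate-free or stay in a fixed ball. They may be nonstationary, adaptive and discontinuous. The upper bound is attained by extrapolating blocks of G-FBS steps.

\item We determine the stable parameters of ADMM and of the Chambolle--Pock algorithm with identity coupling (Sect. \ref{sec_eg}). Both have convergent parameter choices that are exponentially unstable.
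\end{itemize}

\subsection{Notations and definitions}
We follow \cite{bc} for convex analysis. The inner product of a real Hilbert space $\cH$ is $\ip{\cdot}{\cdot}$, and $J_A=(\cI+A)^{-1}$. Real matrices and linear relations act blockwise on powers of $\cH$. For $z\in\cH^d$ we write $\Gram(z)=(\ip{z_i}{z_j})_{ij}$ and $\|z\|_P^2=\ip{Pz}{z}$. A quadratic form that is nonnegative on $\R^d$ is nonnegative on $\cH^d$, as one sees by expanding in an orthonormal basis. The best Lipschitz constant of a map $T$ is $\Lip(T)$. A function is {\it $\beta$-smooth} if its gradient is $\beta$-Lipschitz. We identify $\C$ with the Euclidean plane, and $\log$ is the natural logarithm.

\section{Stationary splitting schemes and their perturbations}

\subsection{Assumptions and basic results}
A {\it scheme} stores $d\ge1$ vectors and makes $m\ge1$ calls per iteration. Call $i$ is addressed to the operator $A_{\pi(i)}$, where $\pi$ maps $\{1,\dots,m\}$ onto $\{1,\dots,n\}$. One iteration sends $z\in\cH^d$ to $Tz$, where
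\be\label{scheme}
x=Cz-Da,\qquad a_i\in A_{\pi(i)}x_i\quad(i=1,\dots,m),\qquad Tz=Fz+Ga .
\ee
Here $F,G,C,D$ are fixed real matrices, and $D$ is lower triangular with diagonal entries $\tau_i>0$. The calls are thus executed in order:
\[
w_i=(Cz)_i-\sum_{j<i}D_{ij}a_j,\qquad x_i=J_{\tau_iA_{\pi(i)}}w_i,\qquad a_i=(w_i-x_i)/\tau_i .
\]
Forward steps are included. Indeed, the $\tau$-cocoercive operators on $\cH$ are exactly the Yosida approximations $w\mapsto(w-J_{\tau A}w)/\tau$ of maximally monotone operators $A$ \cite[Chap.~23]{bc}. For $A=\partial f$, this is the gradient of a Moreau envelope of $f$.

An {\it instance} consists of a space $\cH$ and maximally monotone operators $A_1,\dots,A_n$ on it. It is {\it regular convex} if $A_j=\partial f_j$, where each $f_j$ is real-valued and convex and $f_j(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The scheme is {\it stable} if $\sup_k\Lip(T^k)<\infty$ for every instance. It is {\it exponentially unstable} if $\liminf_k\Lip(T^k)^{1/k}>1$ for some finite-dimensional regular convex instance.

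Number all calls of all iterations by $\nu=1,2,\dots$, and regard the entries of $z^0$ and the answers $a_\nu$ as independent variables. Then $w_\nu$ is a linear form in $z^0,a_1,\dots,a_{\nu-1}$, and $x_\nu=w_\nu-\tau_\nu a_\nu$. For two calls $\mu<\nu$ to the same operator, set
\be\label{repeat}
e_{\mu\nu}=w_\nu-x_\mu-\tau_\nu a_\mu .
\ee
If this form is zero, call $\nu$ always returns the known pair $(x_\mu,a_\mu)$, and we say that it {\it repeats} call $\mu$.

\begin{assumption}[Irreducible scheme]\label{a_1}
\begin{itemize}
\item[\rm(i)] The memory is minimal: the columns of $G,FG,F^2G,\dots$ span $\R^d$, and $\bigcap_{k\ge0}\ker CF^k=\{0\}$.
\item[\rm(ii)] The directed graph on $\{1,\dots,m\}$ that has an edge $j\to i$ whenever $D_{ij}\ne0$ or $(CF^kG)_{ij}\ne0$ for some $k\ge0$ is strongly connected.
\item[\rm(iii)] No call repeats an earlier one.
\end{itemize}
\end{assumption}

\begin{remark}\label{r_assume}
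{\rm(i)} Item (i) places no bound on $d$, so it is much weaker than minimal lifting. Its first half says that every state can be reached from $0$ by suitable answers. If only its second half fails, some part of the state never affects a call, and one passes to the quotient. A metric on the quotient is a degenerate metric on $\R^d$, and exponential instability of the quotient implies that of the scheme.

{\rm(ii)} Without item (iii), the coefficients need not reflect what the scheme does. For example, let $x_1=z-a_1$ and $x_2=z-a_2$ call the same operator, and let $Tz=z+2a_1-3a_2$. This is just the proximal point algorithm.
\end{remark}

\begin{fact}\label{f_frugal}
If each operator is called once per iteration, then Assumption \ref{a_1}-(iii) follows from (i) and (ii).
\end{fact}
\begin{proof}
A repetition means that $w_i^{k+p}=w_i^k$ identically for some $i$, $k$ and $p\ge1$, where superscripts count iterations. By time invariance, $w_i^{j+p}=w_i^j$ for all $j\ge k$. Take $z^0=0$, with zero answers before iteration $k+p$ and arbitrary answers afterwards. Then $w_i^j=0$ for $k\le j<k+p$, and hence for all $j$. So no edge enters $i$ from another vertex, and the $i$th row of $C$ vanishes by the first half of (i). The first conclusion contradicts (ii) if $m\ge2$. The second contradicts (i) if $m=1$.
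\end{proof}

\subsection{Realization of perturbations by one convex problem}
\begin{definition}
A sequence $(\zeta^k,\xi^k,\alpha^k)\in\cE^d\times\cE^m\times\cE^m$, with $\cE$ a Euclidean space, is {\rm admissible} if, for all $k\ge0$ and all $i$,
\[
\xi^k=C\zeta^k-D\alpha^k,\qquad \zeta^{k+1}=F\zeta^k+G\alpha^k,\qquad \ip{\xi_i^k}{\alpha_i^k}\ge0 .
\]
\end{definition}

The difference of two orbits of \eqref{scheme} satisfies these relations. They forget that the operators stay the same from one iteration to the next. The next lemma shows that nothing is lost by this. The idea that distinct evaluation points allow independent perturbations goes back to \cite{hs}, for one step of a Runge--Kutta method. It also underlies \cite{ak1}.

\begin{lemma}[Realization]\label{l_real}
Let Assumption \ref{a_1}-(iii) hold, and let $(\zeta^k,\xi^k,\alpha^k)$ be admissible in $\cE$. Then there are a regular convex instance on $\R\times\cE$, states $z^k\in\R^d$ and numbers $\bar t_k>0$ such that
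\[
T^k(z^0,t\zeta^0)=(z^k,t\zeta^k),\qquad\forall k\in\N,\ |t|\le\bar t_k .
\]
\end{lemma}
\begin{proof}
{\it Step 1: a scalar orbit.} We choose real values for $z_1^0,\dots,z_d^0,a_1,a_2,\dots$, in this order, so that any two calls $\mu\ne\nu$ to the same operator satisfy
\be\label{slopes}
x_\mu\ne x_\nu,\qquad \frac12<\frac{a_\mu-a_\nu}{x_\mu-x_\nu}<2 .
\ee
Each form \eqref{repeat} has a last variable with nonzero coefficient. When that variable is chosen, we avoid the one value that makes the form vanish. This excludes at most countably many values of each variable.

Suppose that $a_\nu$ is next. Interpolate the earlier points $(x_\mu,a_\mu)$ of the same operator by a piecewise affine function with slope $1$ on the two unbounded pieces. If there are no such points, use the identity. All difference quotients of this function lie in $]1/2,2[$. Its graph meets the line $x+\tau_\nu a=w_\nu$ at a point that differs from the earlier ones, because $e_{\mu\nu}\ne0$. Hence \eqref{slopes} holds for an open interval of values of $a_\nu$, and we take one that is not excluded.

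Fix an operator. By \eqref{slopes}, the map $x_\nu\mapsto a_\nu-\frac54x_\nu$ on its calls is $\frac34$-Lipschitz, so it has a $\frac34$-Lipschitz extension to $\R$. Adding $\frac54x$ and integrating, we obtain a $\frac12$-strongly convex $\phi:\R\to\R$ with $\phi'(x_\nu)=a_\nu$ for all those calls.

{\it Step 2: the convex functions.} Index $\xi_i^k$ and $\alpha_i^k$ by the calls. Choose a nonincreasing sequence $t_\nu\in\ ]0,1]$ such that $t_\nu\|\xi_\nu\|\le1$, $t_\nu\|\alpha_\nu\|\le1$ and
\be\label{tsmall}
t_\nu\big(\|\alpha_\mu\|\|\xi_\nu\|+\|\alpha_\nu\|\|\xi_\mu\|\big)\le\tfrac14(x_\mu-x_\nu)^2
\ee
for all earlier calls $\mu$ to the same operator. For the calls of a fixed operator and $|t|\le t_\nu$, put
\[
X_{\nu,t}=(x_\nu,t\xi_\nu),\qquad Y_{\nu,t}=(a_\nu,t\alpha_\nu),\qquad
f_{\nu,t}=\phi(x_\nu)+\tfrac{t^2}2\ip{\xi_\nu}{\alpha_\nu},
\]
and define the affine functions $l_{\nu,t}=f_{\nu,t}+\ip{Y_{\nu,t}}{\cdot-X_{\nu,t}}$. Strong convexity gives
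\[
f_{\nu,t}-l_{\mu,s}(X_{\nu,t})\ge\tfrac14(x_\mu-x_\nu)^2+\tfrac{t^2}2\ip{\xi_\nu}{\alpha_\nu}
+\tfrac{s^2}2\ip{\xi_\mu}{\alpha_\mu}-st\ip{\alpha_\mu}{\xi_\nu}.
\]
The right side is nonnegative by \eqref{tsmall} if $\mu\ne\nu$. It equals $\frac12(t-s)^2\ip{\xi_\nu}{\alpha_\nu}\ge0$ if $\mu=\nu$. Now define
\[
f(x,y)=\max\Big\{\sup_{\nu,t}l_{\nu,t}(x,y),\ \phi(x)+\|y\|^2-1\Big\}.
\]
This function is convex and grows at least quadratically. It is finite because $l_{\nu,t}(x,y)\le\phi(x)+\|y\|$. Moreover $f(X_{\nu,t})=f_{\nu,t}$, so $Y_{\nu,t}\in\partial f(X_{\nu,t})$.

Carry this out for every operator. For $|t|\le\bar t_k:=t_{mk+1}$, the pairs $(X_{\nu,t},Y_{\nu,t})$ solve the first $k$ iterations of \eqref{scheme} from $(z^0,t\zeta^0)$. Since resolvents are single-valued, the claim follows.
\end{proof}

\section{The converse theorem}

\subsection{A metric or a growing perturbation}
For $\rho>0$, a symmetric matrix $P$ and $\Lambda=\Diag(\lambda_1,\dots,\lambda_m)$, consider the inequality
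\be\label{lmi}
\Phi_\rho(z,a):=\rho^2\|z\|_P^2-\|Fz+Ga\|_P^2-2\ip{\Lambda(Cz-Da)}{a}\ge0,
\quad\forall(z,a)\in\R^{d+m}.
\ee
This is a linear matrix inequality in $(P,\Lambda)$.

\begin{proposition}\label{p_alt}
Let Assumption \ref{a_1}-(i) and (ii) hold, and let $\rho>0$. Exactly one of the following is true.
\begin{itemize}
\item[\rm(i)] Inequality \eqref{lmi} has a solution with $P\succ0$ and $\Lambda\succ0$.
\item[\rm(ii)] There are $\rho_1>\rho$ and an admissible sequence in $\cE=\R^{d+m}$ such that $\|\zeta^k\|\ge\rho_1^k\|\zeta^0\|>0$ for all $k$.
\end{itemize}
\end{proposition}
\begin{proof}
Under (i), admissible sequences satisfy $\|\zeta^{k+1}\|_P\le\rho\|\zeta^k\|_P$, which excludes (ii). Let $\cP$ be the compact convex set of pairs with $P\succeq0$, $\Lambda\succeq0$ and $\tr P+\tr\Lambda=1$.

{\it Case 1: some pair in $\cP$ satisfies \eqref{lmi}.} We claim that
\be\label{kernel}
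Pz=0,\quad\Lambda a=0\qquad\Longrightarrow\qquad P(Fz+Ga)=0,\quad\Lambda(Cz-Da)=0 .
\ee
At such a point $\Phi_\rho=-\|Fz+Ga\|_P^2$, which gives the first conclusion and $\Phi_\rho=0$. The point then minimizes $\Phi_\rho$, and the vanishing of the gradient in $a$ gives the second conclusion.

Let $I_0=\{i:\lambda_i=0\}$. Iterating \eqref{kernel} from $z=0$, with answers supported in $I_0$, shows that no edge leaves $I_0$. So $I_0$ is empty or contains all indices. In the latter case, \eqref{kernel} puts the columns of every $F^kG$ in $\ker P$. Then $P=0$ and $\Lambda=0$, which is impossible in $\cP$. Hence $\Lambda\succ0$. With $a=0$, \eqref{kernel} now says that $\ker P$ is an $F$-invariant subspace of $\ker C$. Thus $P\succ0$, and (i) holds.

{\it Case 2: no pair in $\cP$ satisfies \eqref{lmi}.} For $(z,a)\in\cE^{d+m}$, the value $\Phi_\rho(z,a)$ is bilinear in $(P,\Lambda)$ and $X=\Gram(z,a)$. Let $X$ range over the positive semidefinite matrices of trace one. Then $\max_\cP\min_X\Phi_\rho<0$. By the minimax theorem, a single $X=\Gram(z,a)$ makes $\Phi_\rho$ negative on all of $\cP$. Put $x=Cz-Da$, $Z=\Gram(z)$ and $Z^+=\Gram(Fz+Ga)$. Taking $\Lambda=0$ and then $P=0$ yields
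\[
Z^+\succ\rho^2Z,\qquad\ip{x_i}{a_i}>0\quad(i=1,\dots,m).
\]
We have $Z\ne0$, since $z=0$ would give $\ip{x_1}{a_1}=-\tau_1\|a_1\|^2$. Choose $\rho_1>\rho$ with $Z^+\succeq\rho_1^2Z$.

Start from $\zeta^0=z$. Suppose that $\Gram(\zeta^k)=\rho_1^{2k}Z+R_k$ with $R_k\succeq0$. The matrix $\rho_1^{2k}X+\Diag(R_k,0)$ is positive semidefinite of order $d+m$, so it is the Gram matrix of $d+m$ vectors in $\cE$. Its leading block is $\Gram(\zeta^k)$. After an orthogonal transformation, these vectors therefore have the form $(\zeta^k,\alpha^k)$. Define $\xi^k$ and $\zeta^{k+1}$ by the linear relations of the scheme. By linearity in the Gram matrix,
\[
\ip{\xi_i^k}{\alpha_i^k}=\rho_1^{2k}\ip{x_i}{a_i}>0,\qquad
\Gram(\zeta^{k+1})=\rho_1^{2k}Z^++FR_kF^\top\succeq\rho_1^{2k+2}Z .
\]
The induction continues, and taking traces gives (ii).
\end{proof}

\subsection{The G-FBS representation}
Write $\mathbf Ax=\prod_iA_{\pi(i)}x_i$.

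\begin{definition}\label{d_rep}
A {\rm G-FBS representation} of \eqref{scheme} consists of $P\succ0$, a diagonal $\Lambda\succ0$ and a monotone linear relation $\cL$ on $\R^m\times\R^d$ with the following property. For every instance, the choice
\[
\cA=\begin{bmatrix}\Lambda\mathbf A&0\\0&0\end{bmatrix}+\cL,\quad\cB=0,\quad
\cQ=\begin{bmatrix}0&0\\0&2P\end{bmatrix},\quad
\cM=\begin{bmatrix}I&0\\0&2I\end{bmatrix}
\]
makes $\cA$ maximally monotone, and one step of \eqref{gfbs} sends any $(x',z)$ to the pair $(x,Tz)$ given by \eqref{scheme}.
\end{definition}

\begin{theorem}[Stability forces a G-FBS representation]\label{t_converse}
Under Assumption \ref{a_1}, the following are equivalent.
\begin{itemize}
\item[\rm(i)] The scheme has a G-FBS representation.
\item[\rm(ii)] There is $P\succ0$ such that $T$ is $P$-nonexpansive for every instance.
\item[\rm(iii)] The scheme is stable.
\item[\rm(iv)] $\liminf_k\Lip(T^k)^{1/k}\le1$ for every regular convex instance on $\R^{d+m+1}$.
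\item[\rm(v)] Inequality \eqref{lmi} with $\rho=1$ has a solution $P\succ0$, $\Lambda\succ0$.
\end{itemize}
In particular, the scheme is either stable or exponentially unstable.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). The second block of $\cT(x',z)$ is $y=(z+Tz)/2$. For two states, the monotonicity of $\cA$ gives
\[
0\le\ip{2P((z_1-y_1)-(z_2-y_2))}{y_1-y_2}
=\tfrac12\|z_1-z_2\|_P^2-\tfrac12\|Tz_1-Tz_2\|_P^2 .
\]

(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) is immediate.

(iv)$\Rightarrow$(v). If (v) fails, apply Lemma \ref{l_real} to the sequence in Proposition \ref{p_alt}-(ii). The resulting instance has $\Lip(T^k)\ge\|\zeta^k\|/\|\zeta^0\|\ge\rho_1^k$ for all $k$, with $\rho_1>1$.

(v)$\Rightarrow$(i). Let the graph of $\cL$ consist of the pairs
\[
\big((x,y),\,(-\Lambda a,\,2P(z-y))\big),\qquad x=Cz-Da,\quad y=\tfrac12(z+Fz+Ga),
\]
with $(z,a)$ arbitrary. The inner product of the two entries is $\frac12\Phi_1(z,a)\ge0$. So $\cL$ is monotone, and so is $\cA$.

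The inclusion $(\Lambda b,2Pz)\in(\cA+\cQ)(x,y)$ means that, for some $a$,
\[
x=Cz-Da,\qquad a+b\in\mathbf Ax,\qquad y=\tfrac12(z+Fz+Ga).
\]
This is \eqref{scheme} with the shifted operators $A_{\pi(i)}-b_i$. It has a unique solution, which depends continuously on $(b,z)$. Hence $(\cA+\cQ)^{-1}$ is monotone, continuous and defined everywhere, so $\cA+\cQ$ is maximally monotone. A proper monotone extension of $\cA$ would give one of $\cA+\cQ$, so $\cA$ is maximal too. Finally, $b=0$ gives $\cT(x',z)=(x,(z+Tz)/2)$, and relaxation by $\cM$ produces $(x,Tz)$.
\end{proof}

\begin{corollary}[Exact growth rate]\label{c_rate}
Under Assumption \ref{a_1}, the supremum of $\limsup_k\Lip(T^k)^{1/k}$ over all instances equals the infimum of those $\rho$ for which \eqref{lmi} has a solution $P\succ0$, $\Lambda\succ0$. The supremum is the same over regular convex instances on $\R^{d+m+1}$.
\end{corollary}
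\begin{proof}
If there is a solution, $T$ is $\rho$-Lipschitz in the $P$-norm for every instance. Otherwise, Proposition \ref{p_alt} and Lemma \ref{l_real} give a regular convex instance with growth rate larger than $\rho$.
\end{proof}

\begin{remark}
{\rm(i)} Theorem \ref{t_converse} explains the pattern noticed in \cite[Sect.~5.4]{xue}: a stable irreducible scheme always arises from a diagonal operator plus a fixed monotone linear coupling. Forward calls are absorbed into $\cA$, which is why $\cB=0$ suffices.

{\rm(ii)} The matrices of \cite[Sect.~4.2]{xue} are here $\cQ\cM^{-1}=\Diag(0,P)$ and $\cQ+\cQ^\top-\cM^\top\cQ=0$. This borderline case must be allowed, because the Peaceman--Rachford scheme is stable but need not converge. For every stable irreducible scheme, the iteration of $(\cI+T)/2$ converges weakly whenever $T$ has a fixed point.
\end{remark}

\section{The price of acceleration}
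We now drop stationarity and linearity of the algorithm. This section does not use the previous two, and the letters $d,m,n$ are reused.

\subsection{Assumptions and main result}
We normalize the problem as follows. An {\it input} is a pair $(f,x^0)$, where $f:\R^d\to\R$ is convex and $1$-smooth and has a minimizer within distance $1$ of $x^0$. An algorithm receives $x^0$ and possibly a random seed. It makes at most $N$ adaptive queries, each returning the value and gradient of $f$, and it outputs $\hat x(f,x^0)$. It is {\it $\varepsilon$-accurate} and {\it $L$-stable}, respectively, if
\[
\E f(\hat x(f,x^0))-\min f\le\varepsilon,\qquad
\|\E\hat x(f,x^0)-\E\hat x(f,y^0)\|\le L\|x^0-y^0\|
\]
for all inputs $(f,x^0)$ and $(f,y^0)$. We consider two classes.

\begin{definition}
An algorithm is {\rm coordinate-free} if it is deterministic, and each query and the output have the form $x^0$ plus a linear combination of the gradients received so far. The coefficients may be arbitrary functions of the values received and of the inner products between those gradients.

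An algorithm is {\rm $R$-local} if, on every input, its queries and output lie within distance $R$ of $x^0$. It may be randomized, and its rules need only be Borel measurable.
\end{definition}

The first class contains momentum methods with any schedule. It also allows backtracking, adaptive restarts and Anderson acceleration.

\begin{theorem}[Accuracy versus stability]\label{t_price}
Let $N\ge1$, $L\ge1$ and
\[
\varepsilon_{N,L}=\frac1{N\min\{N,1+\log L\}} .
\]
\begin{itemize}
\item[\rm(i)] In every dimension, there is a coordinate-free and $2$-local algorithm that is $L$-stable and $4\varepsilon_{N,L}$-accurate.
\item[\rm(ii)] If $d\ge2N+6$, every $L$-stable and $\varepsilon$-accurate coordinate-free algorithm has $\varepsilon\ge2^{-17}\varepsilon_{N,L}$.
\item[\rm(iii)] For each $R>0$ there is $d_0=d_0(N,L,R)$ such that the same lower bound holds for $R$-local algorithms whenever $d\ge d_0$.
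\end{itemize}
\end{theorem}

Under (ii) or (iii), accuracy $K/N^2$ thus requires $L\ge\exp(2^{-17}N/K-1)$. A Lipschitz constant polynomial in $N$ improves on the G-FBS rate by at most a factor of order $\log N$. The lower bounds also apply to proximal gradient methods for $f+g$, by taking $g=0$.

\subsection{Extrapolating blocks of G-FBS steps}
The upper bound holds for composite problems. Its proof is the argument of \cite{fista}, applied to a power of $\cT$.

\begin{proposition}\label{p_upper}
Let $h=f+g$ have a minimizer $x^\star$, where $f$ is convex and $\beta$-smooth and $g$ is proper, lower semicontinuous and convex. Let $\cT$ be given by \eqref{gfbs} with $\cA=\partial g$, $\cB=\nabla f$ and $\cQ=\beta\cI$. Fix $j\ge1$, set $y^1=x^0$, and iterate
\[
x^i=\cT^jy^i,\qquad y^{i+1}=x^i+\tfrac{i-1}{i+2}(x^i-x^{i-1}).
\]
Then, for $n\ge1$, the map $x^0\mapsto x^n$ is $e^{n-1}$-Lipschitz, and
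\[
h(x^n)-h(x^\star)\le\frac{2\beta\|x^0-x^\star\|^2}{j(n+1)^2}.
\]
All iterates, including the inner ones, lie within distance $\|x^0-x^\star\|$ of $x^\star$.
\end{proposition}
\begin{proof}
The operator $\cT$ is nonexpansive. By \cite[Lemma 2.3]{fista},
\[
h(\cT y)\le h(u)+\tfrac\beta2\big(\|y-u\|^2-\|\cT y-u\|^2\big),\qquad\forall y,u .
\]
In particular, $h$ does not increase along orbits. Summing over $j$ steps gives the same inequality with $\cT^j$ and $\beta/j$ in place of $\cT$ and $\beta$.

Put $t_i=(i+1)/2$, $h_i=h(x^i)-h(x^\star)$, $w^0=x^0$ and $w^i=t_ix^i-(t_i-1)x^{i-1}$. Then $w^{i-1}=t_iy^i-(t_i-1)x^{i-1}$. Take $y=y^i$ and $u=(1-1/t_i)x^{i-1}+x^\star/t_i$. By convexity,
\[
t_i^2h_i+\tfrac\beta{2j}\|w^i-x^\star\|^2\le t_i(t_i-1)h_{i-1}+\tfrac\beta{2j}\|w^{i-1}-x^\star\|^2,
\]
where the first term on the right is absent for $i=1$. Since $t_i(t_i-1)\le t_{i-1}^2$, this gives the error bound and $\|w^i-x^\star\|\le\|x^0-x^\star\|$. The points $x^i$ and $y^i$ are convex combinations of $w^0,\dots,w^i$, and $\cT$ fixes $x^\star$. This proves the last claim.

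The Lipschitz constants $L_i$ of $x^0\mapsto x^i$ satisfy $L_1,L_2\le1$ and $L_{i+1}\le2L_i+L_{i-1}$. As $2e+1<e^2$, induction gives $L_i\le e^{i-1}$.
\end{proof}

Theorem \ref{t_price}-(i) follows with $n=\min\{N,1+\lfloor\log L\rfloor\}$ and $j=\lfloor N/n\rfloor$. Indeed $j\ge N/(2n)$, so the error is at most $4/(N(n+1))\le4\varepsilon_{N,L}$.

\subsection{A hard function and its rotated copies}
The plan for the lower bound is the following. On a quadratic function, the output of an algorithm is described by a polynomial $p$. We construct one convex function that contains both this run and a slightly rotated copy of it. Stability then bounds $p$ on the complex disc
\[
\Omega=\{\lambda\in\C:|\lambda|^2\le\Real\lambda\}=\{\lambda\in\C:|2\lambda-1|\le1\}.
\]
This disc consists of the possible eigenvalues of $1$-cocoercive linear operators, although the algorithm only ever meets gradients.

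Set
\[
m=N+2,\quad n=\min\{N+1,\,2+\lfloor\log L\rfloor\},\quad r=1-\frac1n,\quad\ell=\frac n{400N}.
\]
For $s\in\R^m$ and $c\ge0$, with the constant $s_0=n^{-1/2}$, define
\be\label{chain}
q_c(s)=\frac\ell2\sum_{j=1}^m\big(|rs_{j-1}-s_j|-c\big)_+^2,\qquad q=q_0 .
\ee
This is a chain function in the manner of \cite{nesterov}, with the dead zone of \cite{ws}. Every $q_c$ is convex and $4\ell$-smooth, with $4\ell\le1/50$. It attains its minimum value $0$ at $s_j^\star=r^js_0$, and $\|s^\star\|^2\le s_0^2/(1-r)=1$. As $c\to0$, $q_c$ and $\nabla q_c$ converge locally uniformly to $q$ and $\nabla q$.

We have $q(s)=\frac12\ip{H(s-s^\star)}{s-s^\star}$, where $H$ is tridiagonal with nonzero off-diagonal entries and $0\prec H\preceq4\ell I$. Put $v^0=-s^\star$. The vector $Hv^0=\nabla q(0)$ is a nonzero multiple of the first coordinate vector. Hence $Hv^0,\dots,H^jv^0$ span the first $j$ coordinates. Since $v_m^0\ne0$, the vectors $v^0,Hv^0,\dots,H^{N+1}v^0$ form a basis of $\R^m$. Let
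\[
K_R=\{s\in\R^m:s_{N+1}=s_{N+2}=0,\ \|s\|\le R\}.
\]
Each $s\in K_R$ determines a unique real polynomial $p_s$ such that
\be\label{poly}
s-s^\star=p_s(H)v^0,\qquad\deg p_s\le N,\qquad p_s(0)=1 .
\ee

A bound on a disc limits how fast a polynomial can decay. This principle is known from the stability theory of explicit Runge--Kutta methods \cite{jn}. We need the following quantitative form.

\begin{lemma}\label{l_poly}
If $s\in K_R$ and $|p_s|\le L$ on $\Omega$, then $q(s)>2^{-17}\varepsilon_{N,L}$.
\end{lemma}
\begin{proof}
We first show that $|s_n|\le1/(8\sqrt n)$. If $n=N+1$, then $s_n=0$. Otherwise $L\le e^n$. The maximum principle, applied to $p_s(\lambda)/(2\lambda-1)^N$ outside $\Omega$, gives $|p_s(\lambda)|\le L(1+2|\lambda|)^N$ on $\C$. So $|p_s|\le e^{3n}$ on the circle $|\lambda|=n/N$, and the coefficients of $p_s=\sum_jb_j\lambda^j$ satisfy $|b_j|\le e^{3n}(N/n)^j$.

Now $s=\sum_{j\ge1}b_jH^jv^0$, and the terms with $j<n$ have zero $n$th coordinate. Since $\|H\|\le n/(100N)$ and $n\ge2$,
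\[
|s_n|\le e^{3n}\sum_{j\ge n}100^{-j}\le2\Big(\frac{e^3}{100}\Big)^n\le\frac1{8\sqrt n}.
\]

As $r^n\ge1/4$, it follows that
\[
\sum_{j=1}^nr^{n-j}(rs_{j-1}-s_j)=r^ns_0-s_n\ge\frac1{8\sqrt n}.
\]
The Cauchy--Schwarz inequality yields $q(s)\ge\ell/(128n^2)=1/(51200Nn)$. Finally, $n\le2\min\{N,1+\log L\}$ and $102400<2^{17}$.
\end{proof}

We also use the interpolation criterion of \cite{thg}. We include a proof because our data sets are infinite.

\begin{fact}\label{f_interp}
A nonempty family $(x_i,g_i,f_i)$ consists of points, gradients and values of a convex $1$-smooth function if and only if
\be\label{interp}
f_i-f_j-\ip{g_j}{x_i-x_j}-\tfrac12\|g_i-g_j\|^2\ge0,\qquad\forall i,j .
\ee
\end{fact}
\begin{proof}
Necessity is standard \cite[Theorem 2.1.5]{nesterov}. For sufficiency, let
$h(y)=\sup_j\{f_j-\frac12\|g_j\|^2+\ip{g_j}{y-x_j+g_j}\}$.
By \eqref{interp}, the supremum at $y=x_i-g_i$ is attained for $j=i$. Thus $g_i\in\partial h(x_i-g_i)$. The Moreau envelope of $h$ therefore has value $f_i$ and gradient $g_i$ at $x_i$.
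\end{proof}

Let $\cY=\R^m\times(\C\times\R^m)$, a space of dimension $2N+6$. Identify $\R^m$ with the first factor, and extend $q_c$ to $\cY$ by ignoring the second. For $\lambda\in\Omega$ and $\delta>0$, define the real-linear map $V:\R^m\to\C\times\R^m$ by
\be\label{V}
Vv=\big(p(\lambda),\,\delta v\big)\qquad\text{for }v=p(H)v^0,\ \deg p\le N+1 .
\ee
It generates rotations about $s^\star$:
\[
O_t=\exp\Big(t\begin{bmatrix}0&-V^\top\\V&0\end{bmatrix}\Big),\qquad
\Psi_t(y)=s^\star+O_t(y-s^\star).
\]

\begin{lemma}[Gluing]\label{l_glue}
Fix $R>0$, $\lambda\in\Omega$ and $\delta>0$. For every sufficiently small $t>0$ there is $\eta>0$ with the following property. For each $c\in[0,\eta]$ there is a convex $1$-smooth function $f$ on $\cY$, minimized at $s^\star$, such that
\[
f=f\circ\Psi_t=q_c\quad\text{on the open $\eta$-neighbourhood of $K_R$ in $\cY$.}
\]
\end{lemma}
\begin{proof}
For $s,s'\in K_R$, put $v=s-s^\star$ and $v'=s'-s^\star$. Let $\Delta_t(s,s')$ be the left side of \eqref{interp}, with the data of $q$ at $s$ as index $i$ and the data of $q\circ\Psi_t^{-1}$ at $\Psi_t(s')$ as index $j$:
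\[
\Delta_t(s,s')=q(s)-q(s')-\ip{O_tHv'}{v-O_tv'}-\tfrac12\|Hv-O_tHv'\|^2 .
\]
The opposite order of the two data gives $\Delta_{-t}(s',s)$. For $a,b\in\R^m$ we have $\ip{O_ta}{b}=\ip{a}{b}-\frac{t^2}2\ip{Va}{Vb}+\cO(t^4)$. Hence, uniformly on $K_R\times K_R$,
\be\label{expand}
\Delta_t(s,s')=\tfrac12\ip{(H-H^2)(v-v')}{v-v'}+\tfrac{t^2}2\ip{VHv'}{Vv-VHv}+\cO(t^4).
\ee
The first term is nonnegative, and positive for $s\ne s'$. For $s=s'$ we have $v\ne0$, and \eqref{poly} and \eqref{V} give
\[
\ip{VHv}{Vv-VHv}=(\Real\lambda-|\lambda|^2)|p_s(\lambda)|^2+\delta^2\ip{(H-H^2)v}{v}>0 .
\]
By compactness, the coefficient of $t^2$ in \eqref{expand} has a positive lower bound on a neighbourhood of the diagonal. Outside that neighbourhood, the first term has one. Therefore $\Delta_{\pm t}>0$ on $K_R\times K_R$ for all small $t>0$.

Fix such a $t$. By compactness again, there is $\eta>0$ such that these strict inequalities persist when $q$ is replaced by $q_c$ with $c\le\eta$, and $K_R$ by its $\eta$-neighbourhood $W$ in $\cY$. Take the data of $q_c$ on $W$, the data of $q_c\circ\Psi_t^{-1}$ on $\Psi_t(W)$, and the triple $(s^\star,0,0)$, which belongs to both functions. We have just verified \eqref{interp} for pairs with one point from $W$ and one from $\Psi_t(W)$. Every other pair comes from a single convex $1$-smooth function. Fact \ref{f_interp} provides $f$.
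\end{proof}

\subsection{Proof of the lower bounds}
In both cases we find $R>0$ and $s\in K_R$ such that $q(s)\le\varepsilon$ and
\be\label{key}
\|\Psi_t(s)-s\|\le L\|\Psi_t(0)\|
\ee
for all $\lambda\in\Omega$, all $\delta>0$ and all sufficiently small $t>0$. This is enough. Dividing \eqref{key} by $t$ and letting $t\to0$ gives $\|V(s-s^\star)\|\le L\|Vv^0\|$. Letting $\delta\to0$ gives $|p_s(\lambda)|\le L$. Lemma \ref{l_poly} then yields $\varepsilon>2^{-17}\varepsilon_{N,L}$.

\vskip.1cm
{\it Proof of Theorem \ref{t_price}-(ii).} Regard $\cY$ as a subspace of $\R^d$, and extend functions on $\cY$ by orthogonal projection. Run the algorithm on $(q,0)$. Each gradient adds at most one new nonzero coordinate. So, for some $R$, all queries and the output $s$ lie in $K_R$. Accuracy gives $q(s)\le\varepsilon$.

Take $f$ from Lemma \ref{l_glue} with $c=0$. Both $0$ and $\Psi_t(0)$ are within distance $1$ of its minimizer $s^\star$. The run on $(f,0)$ is the run on $(q,0)$. The run on $(f,\Psi_t(0))$ is the image of that run under $\Psi_t$. Indeed, by induction, it receives the same values and the gradients rotated by $O_t$, so it selects the same coefficients. Its output is thus $\Psi_t(s)$, and stability gives \eqref{key}.\qquad$\square$

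\vskip.1cm
{\it Proof of Theorem \ref{t_price}-(iii).} If the claim fails, there are $R$-local, $L$-stable and $\varepsilon$-accurate algorithms with $\varepsilon=2^{-17}\varepsilon_{N,L}$ in arbitrarily large dimensions $d$. We may assume that they make exactly $N$ queries. By projecting, we may also assume that they stay within distance $R$ of $x^0$ whatever answers they receive.

{\it Step 1: a random reference run.} Let $c=d^{-1/4}$. Let $U:\cY\to\R^d$ be a uniformly distributed linear isometry, with columns $u_1,\dots,u_{2N+6}$. Let $b$ be a centred Gaussian vector with covariance $dI$. Take $U$, $b$ and the seed independent. The {\it reference run} of $(U,b)$ is the run on the input $(q_c(U^\top(\cdot-b)),b)$. Denote its queries by $x^1,\dots,x^N$ and its output by $x^{N+1}$. Call it {\it good} if
\be\label{good}
|\ip{u_i}{x^j-b}|\le c/2,\qquad 1\le j\le N+1,\quad j\le i\le2N+6 .
\ee

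We claim that it is good with probability tending to $1$. As in \cite{ws}, consider an auxiliary run whose $j$th query is answered using only the first $j$ terms of \eqref{chain}. Its $j$th point depends only on the seed, $b$ and $u_1,\dots,u_{j-1}$. Given these, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $d-j+1$. So the inner product in \eqref{good} has second moment at most $R^2/(d-N)$. By Chebyshev's inequality, the auxiliary run violates \eqref{good} with probability at most
\[
\frac{4(N+1)(2N+6)R^2}{c^2(d-N)}\longrightarrow0 .
\]
When it satisfies \eqref{good}, the omitted terms of \eqref{chain} and their gradients vanish at the queries. The two runs then coincide, which proves the claim.

In a good run, every $U^\top(x^j-b)$ is within distance $c\sqrt{2N+6}$ of $K_R$. In any run, its norm is at most $R$. Since $K_R$ is compact and convex, along a subsequence of dimensions we have
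\[
\E\,U^\top(x^{N+1}-b)\longrightarrow s\in K_R ,
\]
where the expectation is over $U$, $b$ and the seed. Accuracy and Jensen's inequality give $q(s)\le\varepsilon$. Note that $s$ does not depend on $\lambda$, $\delta$ or $t$.

{\it Step 2: two runs on one function.} Fix $\lambda$, $\delta$ and a small $t$. For large $d$ we have $c\sqrt{2N+6}<\eta$, and we take $f$ from Lemma \ref{l_glue}. Put
\[
\tilde f=f(U^\top(\cdot-b)),\qquad b'=b+U\Psi_t(0),\qquad U'=UO_t .
\]
Both $b$ and $b'$ are within distance $1$ of the minimizer $b+Us^\star$ of $\tilde f$. Moreover,
\be\label{change}
U^\top(x-b)=\Psi_t\big(U'^\top(x-b')\big),\qquad\text{so}\qquad
\tilde f=(f\circ\Psi_t)\big(U'^\top(\cdot-b')\big).
\ee
By Lemma \ref{l_glue}, the run on $(\tilde f,b)$ equals the reference run of $(U,b)$ whenever the latter is good. Likewise, the run on $(\tilde f,b')$ equals the reference run of $(U',b')$ whenever that one is good.

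The isometry $U'$ is uniform. Given $U'$, the vector $b'$ is Gaussian with covariance $dI$ and a mean of norm $\|\Psi_t(0)\|\le2$. Hence the laws of $(U',b')$ and $(U,b)$ are at total variation distance $\cO(d^{-1/2})$. Since the vectors below are bounded, \eqref{change} gives
\[
\E\,U^\top(\hat x(\tilde f,b)-b)\longrightarrow s,\qquad
\E\,U^\top(\hat x(\tilde f,b')-b)\longrightarrow\Psi_t(s).
\]
For each fixed $(U,b)$, stability bounds the distance between the two outputs, each averaged over the seed, by $L\|b-b'\|=L\|\Psi_t(0)\|$. Applying $U^\top$, averaging over $(U,b)$ and passing to the limit gives \eqref{key}. Thus $\varepsilon>2^{-17}\varepsilon_{N,L}$, a contradiction.\qquad$\square$

\section{Applications to operator splitting algorithms}\label{sec_eg}
To rule out \eqref{lmi}, it is enough to test it on geometric sequences.

\begin{fact}\label{f_freq}
Suppose that \eqref{lmi} holds with $\rho=1$. If complex vectors $z,a$ satisfy $Fz+Ga=\omega z$ with $|\omega|=1$, then $x=Cz-Da$ satisfies $\sum_i\lambda_i\Real(\bar x_ia_i)\le0$.
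\end{fact}
\begin{proof}
Apply \eqref{lmi} with $\cH=\C$. The two terms containing $P$ cancel.
\end{proof}

\begin{example}[ADMM with a dual step]
For $\min\{f_1(u)+f_2(v):u=v\}$, with $A_i=\partial f_i$, unit penalty and dual step $\gamma>0$, ADMM reads
\be\label{admm}
u^+=J_{A_1}(v+p),\qquad v^+=J_{A_2}(u^+-p),\qquad p^+=p-\gamma(u^+-v^+).
\ee
This is \eqref{scheme} with $z=(v,p)$ and
\[
F=\begin{bmatrix}1&0\\0&1-\gamma\end{bmatrix},\quad
G=-\begin{bmatrix}1&1\\0&\gamma\end{bmatrix},\quad
C=\begin{bmatrix}1&1\\1&0\end{bmatrix},\quad
D=\begin{bmatrix}1&0\\1&1\end{bmatrix}.
\]
\end{example}

\begin{proposition}\label{p_admm}
The scheme \eqref{admm} has a G-FBS representation if $\gamma\le1$. It is exponentially unstable if $\gamma>1$, already on $\R^5$.
\end{proposition}
\begin{proof}
The matrices $G$ and $C$ are invertible, and $D_{21}$ and $(CG)_{12}$ are nonzero. By Fact \ref{f_frugal}, Assumption \ref{a_1} holds. For $P=\Diag(1,1/\gamma)$ and $\Lambda=I$, expansion gives
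\[
\Phi_1=(a_1-p)^2+(1-\gamma)(p+a_2)^2 .
\]
So Theorem \ref{t_converse}-(v) holds for $\gamma\le1$.

Conversely, suppose that it holds for some $P$ and $\Lambda$. For $\omega=1$, take $z=(v,p)$ and $a=(p,-p)$, so that $x=(v,v)$. Fact \ref{f_freq} gives $(\lambda_1-\lambda_2)vp\le0$ for all real $v,p$, whence $\lambda_1=\lambda_2$. For $\omega=-1$, take $z=(1,\gamma)$ and $a=(\gamma,2-\gamma)$, so that $x=(1,-1)$. Fact \ref{f_freq} now gives $2\gamma-2\le0$.
\end{proof}

\begin{example}[Chambolle--Pock algorithm \cite{cp}]
With identity coupling, steps $\tau,\sigma>0$ and extrapolation $\theta\ge0$, the iteration is
\be\label{cp}
u^+=J_{\tau A_1}(u-\tau s),\qquad s^+=J_{\sigma A_2}\big(s+\sigma(u^++\theta(u^+-u))\big).
\ee
This is \eqref{scheme} with $z=(u,s)$ and
\[
F=C=\begin{bmatrix}1&-\tau\\\sigma&1-(1+\theta)\sigma\tau\end{bmatrix},\qquad
D=-G=\begin{bmatrix}\tau&0\\(1+\theta)\sigma\tau&\sigma\end{bmatrix}.
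\]
\end{example}

\begin{proposition}\label{p_cp}
The scheme \eqref{cp} is stable if $\theta=1$ and $\sigma\tau\le1$. Otherwise it is exponentially unstable.
\end{proposition}
\begin{proof}
Here $G$ is invertible, $D_{21}$ and $(CG)_{12}$ are nonzero, and $\det C=1-\theta\sigma\tau$. Assumption \ref{a_1} therefore holds, after passing to the quotient by $\ker C$ if $\theta\sigma\tau=1$ (Remark \ref{r_assume}).

Suppose that the scheme is not exponentially unstable. By Theorem \ref{t_converse}, \eqref{lmi} holds with $\rho=1$, $P\succeq0$ and $\Lambda\succ0$. For $|\omega|=1$, $\kappa=1-1/\omega$ and any $x\in\C^2$, Fact \ref{f_freq} applies to
\[
z=x/\omega,\qquad a_1=-\kappa x_1/\tau-(1-\kappa)x_2,\qquad a_2=(1+\theta\kappa)x_1-\kappa x_2/\sigma .
\]
The case $\omega=1$ forces $\lambda_1=\lambda_2$. For general $\omega$, Fact \ref{f_freq} then amounts to
\[
|\kappa+\theta\bar\kappa|\le2\Real\kappa/\sqrt{\sigma\tau}.
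\]
With $\omega=e^{\mathrm i\varphi}$, the left side is at least $|1-\theta||\sin\varphi|$, while $\Real\kappa=1-\cos\varphi$. Letting $\varphi\to0$ gives $\theta=1$. The inequality then gives $\sigma\tau\le1$.

Conversely, let $\theta=1$ and $\sigma\tau\le1$. Then $T$ is nonexpansive in the metric $\cQ=\big[\begin{smallmatrix}1/\tau&-1\\-1&1/\sigma\end{smallmatrix}\big]\succeq0$ \cite{hy,bredies,xue}. Since $Tz$ is also a Lipschitz function of $\cQ z$, the scheme is stable.
\end{proof}

On convex problems with a saddle point, \eqref{admm} converges for $\gamma<(1+\sqrt5)/2$ \cite{glowinski}, and \eqref{cp} converges for $\theta>1/2$ and $\sigma\tau<4/(1+2\theta)$ \cite{banert}. Stability therefore cannot be replaced by convergence on convex problems in Theorem \ref{t_converse}. Beyond the parameters identified above, no norm on the state space makes these iterations nonexpansive on the instances constructed here.

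\section{Conclusions}
For irreducible stationary schemes, the G-FBS framework describes exactly the stable methods, and all others are exponentially unstable. For smooth convex minimization, coordinate-free or local algorithms can improve its rate by a large factor $S\le N$ only at the cost of a Lipschitz constant exponential in $S$, and that cost suffices.

Both results concern Lipschitz constants, so the perturbations that exhibit the growth may be extremely small. The lower bounds of Theorem \ref{t_price} also require high dimension. We have not determined the trade-off when the dimension or the size of the perturbation is fixed, nor for randomized algorithms with unrestricted queries. Theorem \ref{t_converse} does not address forward calls to operators that are merely monotone and Lipschitz.

\begin{thebibliography}{99}\small
\bibitem{xue} F. Xue, A generalized forward-backward splitting operator: Degenerate analysis and applications, arXiv:2109.02064, 2021.
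\bibitem{hy} B. He and X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective, {\it SIAM J. Imaging Sci.}, 5, 2012.
\bibitem{bredies} K. Bredies, E. Chenchene, D. Lorenz and E. Naldi, Degenerate preconditioned proximal point algorithms, {\it SIAM J. Optim.}, 32, 2022.
\bibitem{ryu} E. K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, {\it Math. Program.}, 182, 2020.
\bibitem{morin} M. Morin, S. Banert and P. Giselsson, Frugal splitting operators: Representation, minimal lifting, and convergence, {\it SIAM J. Optim.}, 34, 2024.
\bibitem{akerman} A. {\AA}kerman, E. Chenchene, P. Giselsson and E. Naldi, Splitting the forward-backward algorithm: A full characterization, arXiv:2504.10999, 2025.
\bibitem{ospep} E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, Operator splitting performance estimation: Tight contraction factors and optimal parameter selection, {\it SIAM J. Optim.}, 30, 2020.
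\bibitem{bb} K. Burrage and J. C. Butcher, Non-linear stability of a general class of differential equation methods, {\it BIT}, 20, 1980.
\bibitem{lrp} L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, {\it SIAM J. Optim.}, 26, 2016.
\bibitem{dahlquist} G. Dahlquist, G-stability is equivalent to A-stability, {\it BIT}, 18, 1978.
\bibitem{hs} W. H. Hundsdorfer and M. N. Spijker, A note on B-stability of Runge--Kutta methods, {\it Numer. Math.}, 36, 1981.
\bibitem{butcher} J. C. Butcher, The equivalence of algebraic stability and AN-stability, {\it BIT}, 27, 1987.
\bibitem{mt} A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, {\it J. Math. Systems Estim. Control}, 3, 1993.
\bibitem{shamma} J. S. Shamma, Robust stability with time-varying structured uncertainty, {\it IEEE Trans. Automat. Control}, 39, 1994.
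\bibitem{ak1} A. Attia and T. Koren, Algorithmic instabilities of accelerated gradient descent, {\it NeurIPS}, 2021.
\bibitem{cjy} Y. Chen, C. Jin and B. Yu, Stability and convergence trade-off of iterative optimization algorithms, arXiv:1804.01619, 2018.
\bibitem{dgn} O. Devolder, F. Glineur and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, {\it Math. Program.}, 146, 2014.
\bibitem{ak2} A. Attia and T. Koren, Uniform stability for first-order empirical risk minimization, {\it COLT}, 2022.
\bibitem{zhang} L. Zhang, J. Yang, A. Karbasi and N. He, Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization, {\it NeurIPS}, 2023.
\bibitem{nesterov} Yu. Nesterov, {\it Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{bc} H. H. Bauschke and P. L. Combettes, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
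\bibitem{fista} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, {\it SIAM J. Imaging Sci.}, 2, 2009.
\bibitem{ws} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, {\it NeurIPS}, 2016.
\bibitem{jn} R. Jeltsch and O. Nevanlinna, Largest disk of stability of explicit Runge--Kutta methods, {\it BIT}, 18, 1978.
\bibitem{thg} A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, {\it Math. Program.}, 161, 2017.
\bibitem{cp} A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, {\it J. Math. Imaging Vision}, 40, 2011.
\bibitem{glowinski} R. Glowinski, {\it Numerical Methods for Nonlinear Variational Problems}, Springer, 1984.
\bibitem{banert} S. Banert, M. Upadhyaya and P. Giselsson, The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998, 2023.
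\end{thebibliography}

\end{document}
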